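# SIGNSGD on Random Projections Is Differentially Private Without Added Noise When Gradients Are Diverse

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based compression reduces the communication cost of distributed learning. It is usually made private by adding noise first, and the sign is then credited with a constant-factor gain in privacy. In this paper, we show that the added noise can be removed. A worker sends the exact signs of $k$ public Gaussian projections of its clipped minibatch gradient, and the only secret randomness is the Poisson-sampled minibatch. Up to a small additive error, this message is $\mu$-Gaussian differentially private ($\mu\le1$) for $k$ up to about $\mu\Delta\sqrt{d_\mu}$, where $\Delta$ is the root-mean-square norm of the minibatch gradient and $d_\mu$ is an effective dimension of its covariance. The guarantee holds for every dataset on which $d_\mu$ is large and the norm is stable. Against a record whose gradient is orthogonal to the others, it is tight up to logarithms and an arbitrarily small power of the batch size. When no direction dominates the minibatch gradient and $k$ is small enough, we obtain the exact privacy constant and show that the estimation error matches that of the Gaussian mechanism. Finally, appending a public tag to each gradient gives a worst-case guarantee over all sufficiently large datasets.

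## 1. Introduction

In distributed learning, workers repeatedly send gradients to a server. These messages are expensive, and they reveal the training data. SIGNSGD (Bernstein et al., 2018) addresses the first problem by sending only signs. Noisy SIGNSGD (Chen et al., 2020) perturbs the gradients beforehand, which also provides differential privacy (DP).

Jin & Dai (2025) asked how much privacy is gained by discarding the magnitudes. They derive an asymptotic improvement of $\sqrt{\pi/2}$ over the underlying Gaussian mechanism, and observe that the deterministic sign offers no protection on its own. However, the input to the sign is already random, because it is computed on a minibatch. This raises a stronger question: *can discarding the magnitudes turn sampling noise into privacy noise?*

There are two obstacles. A minibatch gradient takes finitely many values, and its exact value typically identifies the minibatch. Moreover, in a large model, a new record has a gradient outside the span of the others, where sampling creates no noise at all (Zhang et al., 2024). We show that signs of public random projections overcome both. The projection mixes the new record with the sampling noise, and the sign erases the discrete structure of that noise. Our contributions are as follows.

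- We determine how many noise-free signs can be released at privacy level $\mu\le1$. If the effective dimension $d_\mu$ is large and the minibatch gradient has a stable norm $\Delta$, the answer is $\mu\Delta\sqrt{d_\mu}$, up to logarithms and an arbitrarily small power of the batch size. The converse uses a record orthogonal to the others (Theorem 3).
- When $k$ is sufficiently small relative to the tail of the covariance spectrum, we show that this tail counts in full as privacy noise (Theorem 1). If no direction dominates, we find the exact constant, and the privacy–accuracy tradeoff matches that of the Gaussian mechanism (Theorem 2).
- We show that these guarantees compose like those of DP-SGD. They are dataset-dependent, but public tags make them hold for all sufficiently large datasets (Theorem 4).

## 2. Related Work

**Sign-based Private Mechanisms:** Jang et al. (2024) and Jin & Dai (2025) analyze signs of gradients perturbed by logistic or Gaussian noise. Their guarantees vanish with the noise. The compressor studied here is that of one-bit compressed sensing (Boufounos & Baraniuk, 2008).

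**Privacy Without Added Noise:** Hyland & Tople (2019) study the intrinsic privacy of SGD empirically. Li et al. (2019) propose sketches as a source of privacy under distributional assumptions on the input. Blanc (2023) proves generalization guarantees for queries that see a random subsample and return few bits.

The closest works are Liu et al. (2021) and Zhang et al. (2024). The former shows that sampling from a finite alphabet, including quantized gradients, satisfies a smoothed notion of DP. It averages over random datasets, and its bounds depend on the alphabet size. The latter proves the span obstruction above and obtains DP when the sampling noise is Gaussian with nonsingular covariance. We treat a fixed dataset known to the adversary, ordinary Poisson sampling, and any dimension.

**Random Projections:** A secret projection can provide privacy (Blocki et al., 2012; see also Hu et al., 2026), whereas ours is public. Our proof builds on the near-Gaussianity of typical projections (Diaconis & Freedman, 1984; Reeves, 2017) and on the view of subset sums as hash functions (Impagliazzo & Naor, 1996). The Hermite calculation is familiar from the low-degree method (Kunisky et al., 2019), and spectral tails play a similar role in Bartlett et al. (2020). Central limit errors are polynomial, so a small $\delta$ requires a finer argument.

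## 3. Problem Setup and Preliminaries

### 3.1. Problem Setup

Fix a worker and a model. The worker's dataset $D$ has clipped gradients $g_1,\dots,g_n\in\mathbb R^d$ with $\|g_i\|\le1$. Records enter the minibatch independently with probability $q\le1/2$, and $b=qn$ is the expected batch size. With $B_i$ the inclusion indicators, define

$$S=\sum_iB_ig_i,\qquad \Sigma=\mathrm{Cov}(S),\qquad \Delta^2=\mathbb E\|S\|^2 .$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. We measure the diversity of the gradients by

$$\tau_s=\sum_{j>s}\lambda_j,\qquad d_\mu=\sum_j\min\{\mu^2\lambda_j,1\}.$$

**Definition 1 (Projected Sign Compressor).** *After the model is fixed, a public matrix $A\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1)$ entries is drawn. The worker sends $Y=\mathrm{sign}(AS)$, where $\mathrm{sign}(0)=1$.*

A neighboring dataset adds a record with an arbitrary gradient $g_0$, $\|g_0\|\le1$. Let $P$ be the law of $(A,\mathrm{sign}(AS))$, and let $P_1$ be the law of $(A,\mathrm{sign}(A(S+g_0)))$. The server observes $P$ under $D$ and $(1-q)P+qP_1$ under its neighbor.

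Throughout, $\delta\in(0,1/2)$, $L=\lceil\log(n/\delta)\rceil$, and $K$ is a sufficiently large universal constant.

### 3.2. Gaussian Differential Privacy

**Definition 2.** *We write $(P,P')\preceq_\delta(Q,Q')$ if some Markov kernel $\Psi$ satisfies $\|\Psi Q-P\|_1\le\delta$ and $\|\Psi Q'-P'\|_1\le\delta$.*

Let $\mathcal G_\mu=(\mathcal N(0,1),\mathcal N(\mu,1))$. The relation $\preceq_0\mathcal G_\mu$ is $\mu$-Gaussian DP ($\mu$-GDP) for the given pair (Dong et al., 2022). An $(\epsilon,\delta')$ guarantee for $(Q,Q')$ transfers to $(P,P')$ with $\delta'$ increased by at most $(1+e^\epsilon)\delta$.

**Lemma 1** (Torgersen, 1970). *$(P,P')\preceq_\delta(Q,Q')$ if and only if $\|P'-\theta P\|_1\le\|Q'-\theta Q\|_1+\delta(1+\theta)$ for all $\theta\ge0$.*

## 4. Differential Privacy of Noise-Free Signs

### 4.1. Sampling Noise as Privacy Noise

We begin with the case of relatively few signs. Complete proofs are given in Appendix A.

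**Theorem 1.** *Let $\eta\in(0,1]$, $k\ge KL/\eta^2$, and $s=\lceil KkL^9/\eta^4\rceil$. If $\tau_s\ge s$, then for every $g_0$,*

$$(P,P_1)\preceq_\delta\mathcal G_\mu,\qquad \mu=(1+\eta)\sqrt{k/\tau_s}.$$

*Sketch of Proof.* The new record shifts $AS$ along one direction of $\mathbb R^k$. We give the adversary all other directions to high precision. This reveals only $O(kL)$ bits, so two posterior samples of the sampling noise remain nearly orthogonal. A Hermite expansion then shows that the remaining coordinate has an almost Gaussian likelihood ratio. □

**Remark 1.** *Compression is essential. If $g_0$ is outside the span of the other gradients, then for almost every $A$ the possible values of $AS$ and $A(S+g_0)$ are disjoint, even when $k=1$.*

### 4.2. The Exact Privacy Amplification of $\mathrm{sign}(\cdot)$

**Theorem 2.** *Let $\eta,k,s$ be as in Theorem 1. Suppose that $\|g_0\|=1$ and $\Delta^2\ge s\max\{1,\|\mathbb E[SS^\top]\|\}$. Then*

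$$\mathcal G_{(1-\eta)\mu}\preceq_\delta(P,P_1)\preceq_\delta\mathcal G_{(1+\eta)\mu},\qquad \mu=\sqrt{\frac2\pi}\,\frac{\sqrt k}{\Delta}.$$

*Moreover, $\hat S=\sqrt{\pi/2}\,(\Delta/k)A^\top Y$ satisfies $\mathbb E\|\hat S-S\|^2=(1\pm\eta)\,d/\mu^2$.*

**Remark 2.** *The projected record has norm about $\sqrt k$, and each projection of $S$ has standard deviation $\Delta$. Thus $\mu$ has the form found by Jin & Dai (2025), with sampling noise in place of added noise. The error $d/\mu^2$ is that of the uncompressed Gaussian mechanism with parameter $\mu$. The scalar $\Delta$ only sets the scale of $\hat S$.*

### 4.3. Extending to Any Number of Signs

Theorem 1 needs $k$ to be smaller than the rank of $\Sigma$. Our main result removes this restriction. Define

$$k^*(\mu)=\mu\Delta\sqrt{d_\mu},\qquad \Gamma=\min_{J\in\{1,2,\dots\}}(KL)^{10J}\,b^{1/(2J)} .$$

**Theorem 3.** *Let $\mu\in(0,1]$.*

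*(a) Suppose that $d_\mu\ge\Gamma$, and that $\|S\|\ge\vartheta\Delta$ with probability at least $1-\delta/4$ for some $\vartheta\in(0,1]$. If $k\le\vartheta k^*(\mu)/\Gamma$, then $(P,P_1)\preceq_\delta\mathcal G_\mu$ for every $g_0$. One may take $\vartheta=1/2$ whenever $\Delta^2\ge KL(\lambda_1+L)$. If the nonzero eigenvalues of $\Sigma$ are equal, one may take $\Gamma=(KL)^{10}$.*

*(b) Suppose that $d_\mu\ge1$ and that $g_0$ is a unit vector orthogonal to $g_1,\dots,g_n$. If $k\ge Kk^*(\mu)\log n$, then $\mathrm{TV}(P,P_1)\ge0.45\mu$, whereas $\mu$-GDP requires $\mathrm{TV}(P,P_1)<0.4\mu$.*

*Sketch of Proof.* For (a), we reveal a coarse approximation of $S$. It determines every sign except those of the few rows nearly orthogonal to it, and the argument of Theorem 1 applies to these rows. For (b), the adversary learns such an approximation from some of the signs and tests on the nearly orthogonal rows among the rest. □

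**Remark 3.** *Consider unit gradients with mean zero and equal variance in $r$ directions. Then*

$$k^*(\mu)\asymp\min\{\mu^2b,\ \mu\sqrt{br}\}.$$

*For large batches, the number of private signs can therefore far exceed the dimension spanned by the data. In general, a large mean gradient increases $\Delta$ and allows more signs.*

## 5. Privacy of the Training Procedure

In each of $T$ rounds, the server sends a model from a countable set, chosen adaptively. The worker applies Definition 1 with a fresh matrix and a fresh minibatch. Let

$$\mathcal G_{\mu,q}^T=\Big(\mathcal N(0,1)^{\otimes T},\ \big((1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)\big)^{\otimes T}\Big).$$

This is the pair used to account for DP-SGD with noise multiplier $1/\mu$ (Abadi et al., 2016; Zhu et al., 2022).

**Theorem 4.** *(a) Suppose that $(P,P_1)\preceq_\delta\mathcal G_\mu$ at every model the server may send. Then the pair of transcript laws under $D$ and its neighbor is $\preceq_{T\delta}\mathcal G^T_{\mu,q}$.*

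*(b) Give the records distinct identifiers from a public finite set. Replace $g_i$ by $(g_i,e_i)/\sqrt2$, where $e_i$ is the basis vector of its identifier. Let $\eta,k,s$ be as in Theorem 1, and suppose that $\sigma^2:=q(1-q)(n_0-s)/2\ge s$. Then the conclusion of (a) holds with $\mu=(1+\eta)\sqrt k/\sigma$, for every loss and all neighboring datasets with between $n_0$ and $n$ records.*

*Proof.* (a) By linearity, the kernel for a given model maps $(1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)$ to within $\delta$ of $(1-q)P+qP_1$. Apply these kernels to successive coordinates while simulating the server and the other workers. Each round adds at most $\delta$ to the $L^1$ error.

(b) The Gram matrix of the tagged gradients is at least $I/2$, so $\tau_s\ge\sigma^2$ at every model. Pad with zero vectors to size $n$, and apply Theorem 1 and (a). □

## 6. Conclusion

When gradients are diverse, signs of random projections are private without added noise, and the gradient spectrum determines how many can be sent. The logarithmic factors have not been optimized and are too large for numerical accounting at common batch sizes. Replacing $\Gamma$ by a polylogarithm for every spectrum, and treating structured projections, remain open.

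## A. Proofs

### A.1. Conventions and Tools

The symbols $C,c$ denote universal constants, and $O(x)$ denotes a function bounded in absolute value by $Cx$. Except in Theorem 3(b), which does not use this subsection, the hypotheses imply $k,L,1/\eta\le n^2$.

A quantity is *negligible* if it is at most $Cn^Ce^{-L}$. We replace $L$ by a large constant multiple, which only changes $K$ and makes the total negligible error smaller than $\delta/2$. "With high probability" (w.h.p.) means outside an event of negligible probability. The symbols $\approx$ and $\preceq$ allow negligible $L^1$ error. Set

$$R=2\sqrt L,\qquad \gamma=e^{-L},\qquad \varepsilon=c\eta/L,\qquad \rho=c\varepsilon^2/L^2 .$$

To *reveal* a variable is to give it to the adversary. Every variable we reveal has the same law under both hypotheses. By Lemma 1 and the triangle inequality, it then suffices to prove an upper bound conditionally on its value, w.h.p.

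Let $\xi_0=\sum_i(B_i-\mathbb EB_i)h_i$, with independent Bernoulli $B_i$ and $\|h_i\|\le1$. Put $v^2=\mathbb E\|\xi_0\|^2$ and $\lambda=\|\mathrm{Cov}\,\xi_0\|$. The inequality of Klein & Rio (2005) states that $Z=\|\xi_0\|$ satisfies

$$\Pr(|Z-\mathbb EZ|\ge x)\le2\exp\!\big(-x^2/(2\lambda+4\mathbb EZ+3x)\big).$$

Since $|v-\mathbb EZ|^2\le\mathrm{Var}\,Z$, it follows that w.h.p.

$$\big|\|\xi_0\|-v\big|\le C\big(\sqrt{L(\lambda+v)}+L\big).\tag{1}$$

**Lemma 2.** *Let $\mu L\le C\alpha$ and $\alpha\sqrt L\le c$. Suppose that $X\sim\mathcal N(0,1)$ under a law $P^\circ$, and*

$$P\approx(1+O(\alpha))P^\circ,\qquad P'-P\approx\mu(X+O(\alpha))P^\circ .$$

*Then $\mathcal G_{(1-C\alpha\sqrt L)\mu}\preceq(P,P')\preceq\mathcal G_{(1+C\alpha\sqrt L)\mu}$.*

*Proof.* We may assume $\mu>0$. Fix $\theta\ge0$ and ignore errors of size $(1+\theta)$ times a negligible quantity. The function $\psi(\sigma)=\mathbb E|\sigma X+1-\theta|$ is nondecreasing in $\sigma\ge0$. We claim that, for $\kappa=C\alpha\sqrt L$,

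$$\psi((1-\kappa)\mu)\le\|P'-\theta P\|_1\le\psi((1+\kappa)\mu).\tag{2}$$

With $y=(1-\theta)/\mu$, the middle term is $\mu\mathbb E|X+y+U|$, where $U=O(\alpha(1+|y|))$. Comparing total masses allows us to assume $\mathbb EU=0$.

If $|y|>3R$, all three integrands have the sign of $y$ when $|X|\le R$. All three terms then equal $|1-\theta|$.

Otherwise $|U|\le\kappa\sqrt{2/\pi}$. A centered variable bounded by $\sqrt{2/\pi}$ is below $\mathbb E[X\mid\mathrm{sign}X]$, and hence below $X$, in the convex order. This applies to $\pm U/\kappa$. Now use the convexity of $|\cdot+y|$ on the decompositions

$$X+U=\tfrac1{1+\kappa}\,(1+\kappa)X+\tfrac\kappa{1+\kappa}\,(1+\kappa)\tfrac U\kappa,$$

$$(1-\kappa)X=(1-\kappa)(X+U)+\kappa\,(1-\kappa)\tfrac{-U}\kappa .$$

They give the upper and lower bounds in (2), respectively.

For $\mu'\le2\mu$, the pair $\mathcal G_{\mu'}$ also satisfies the hypotheses, because $e^{\mu'X-\mu'^2/2}=1+\mu'(X+O(\mu'L))$ on $|X|\le R$. Compare the two instances of (2) and apply Lemma 1. □

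### A.2. Spread Distributions

For $v\ge2$, call a finitely supported random vector $\xi$ *$(v,t)$-spread* if $v\le\|\xi\|\le2v$ and an independent copy $\xi'$ satisfies

$$\Pr(|\langle\xi,\xi'\rangle|>\rho v^2)\le e^{-t}.$$

We always have $v\le n$ below.

Spread survives limited conditioning. If a variable takes at most $e^\Lambda$ values, then w.h.p. its realized value has probability at least $e^{-\Lambda-L}$. Given that value,

$$\xi\text{ is }(v,\ t-2\Lambda-2L)\text{-spread}.\tag{3}$$

**Lemma 3.** *For $\xi_0$ as in (1), suppose that $v^2\ge s$, $\lambda\le v^2/s$, and $s\ge CL^2/\rho^2$. There is an event of high probability, given which $\|\xi_0\|=(1\pm\varepsilon)v$ and every function $\xi$ of the batch with $\|\xi-\xi_0\|\le1$ is $((1-2\varepsilon)v,\ c\rho^2s)$-spread.*

*Proof.* Let $E$ be the event that $\|\xi_0\|=(1\pm\varepsilon)v$ and $\max_i|\langle h_i,\xi_0\rangle|\le CLv/\sqrt s$. It has high probability by (1) and Bernstein's inequality.

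Fix a value $\xi_0'$ allowed by $E$. Then $\langle\xi_0,\xi_0'\rangle$ is a sum of independent centered terms bounded by $CLv/\sqrt s$, with variance at most $4v^4/s$. Since $\rho\le1/L$ and $v\ge\sqrt s$,

$$\Pr\big(|\langle\xi_0,\xi_0'\rangle|>\rho v^2/4\big)\le2e^{-c\min\{\rho^2s,\ \rho v\sqrt s/L\}}\le2e^{-c\rho^2s}.$$

Conditioning on $E$ costs at most a factor of 2. Perturbations of norm at most 1 change norms by at most $1\le\varepsilon v$, and inner products by at most $5v\le\rho v^2/4$. □

The next lemma is the central step.

**Lemma 4.** *Let $\xi$ be $(v,t)$-spread, with $t\ge CL(m+L)$ and $m\le n^2$. Suppose that $\gamma^2\le V^2-\|\xi\|^2\le2\gamma^2$ for a constant $V$. Let $G\in\mathbb R^{m\times d}$ and $N\in\mathbb R^m$ be standard Gaussian, independent of each other and of $\xi$, and put*

$$z=\big(G\xi+\sqrt{V^2-\|\xi\|^2}\,N\big)/V\sim\mathcal N(0,I_m).$$

*Fix a unit vector $e$, and let $x=\langle e,z\rangle$ and $\Xi=(G,z-xe)$.*

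*(i) There is a polynomial $f$, depending on $\Xi$, with $|f|,|f'|\le\varepsilon$ on $[-R-1,R+1]$, such that $\mathbb E\int|p(x\mid\Xi)-(1+f(x))\phi(x)|\,dx$ is negligible. Here $\phi$ is the standard normal density.*

*(ii) Let $Q_h$ be the law of $(G,z+he)$. For $|h|,|h'|\le\varepsilon/L$,*

$$Q_{h'}-Q_h\approx(h'-h)(x+O(\varepsilon))\,Q_0 .$$

*Proof.* (i) By rotation invariance, take $e$ to be the first basis vector. Let $a$ be the first row of $G$, and let $G',z'$ be the remaining rows and coordinates.

Given $(G',\xi)$, the density of $z'$ is at most $(V/\gamma)^m\le e^{CmL}$. W.h.p., $z'$ lies in $[-R,R]^{m-1}$ at a point where its density given $G'$ is at least $e^{-L}(2R)^{-m}$. Bayes' rule then bounds the law $\nu$ of $\xi$ given $(G',z')$ by $e^{CmL}$ times the prior. Thus $\nu$ is $(v,t/2)$-spread. The row $a$ is still an independent standard Gaussian.

Let $\zeta=\xi/V$, and let $H_j$ be the orthonormal Hermite polynomials. Given $(a,\xi)$, we have $x\sim\mathcal N(\langle a,\zeta\rangle,1-\|\zeta\|^2)$. Mehler's formula gives

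$$\frac{p(x\mid\Xi)}{\phi(x)}=1+\sum_{j\ge1}X_j(a)H_j(x),\qquad X_j(a)=\mathbb E_\nu\Big[\|\zeta\|^jH_j\Big(\frac{\langle a,\zeta\rangle}{\|\zeta\|}\Big)\Big].$$

For independent $\zeta,\zeta'$ drawn from $\nu$,

$$\mathbb E_aX_j^2=\mathbb E\langle\zeta,\zeta'\rangle^j\le\rho^j+e^{-t/2}(1-\gamma^2/V^2)^j .$$

Take $f=\sum_{j=1}^LX_jH_j$. By Cauchy–Schwarz, the remainder has expected $L^1$ norm at most $(2\rho^{L+1}+e^{-t/2}V^2/\gamma^2)^{1/2}$, which is negligible.

Gaussian hypercontractivity states that a polynomial $X$ of degree $j$ satisfies $\|X\|_L\le L^{j/2}\|X\|_2$ (O'Donnell, 2014). Since $e^{-t/2}\le\rho^L$, we get $\|X_j\|_L\le\sqrt2(L\rho)^{j/2}$ for $j\le L$.

We also have $\sqrt{j!}\,H_j(x)=\mathbb E(x+\mathrm iZ)^j$ for standard normal $Z$, and $H_j'=\sqrt jH_{j-1}$. Hence $|H_j|,|H_j'|\le(4\sqrt L)^j$ on the stated interval. There, $|f|$ and $|f'|$ are bounded by $U=\sum_{j\le L}|X_j|(4\sqrt L)^j$, and

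$$\|U\|_L\le\sqrt2\sum_{j\ge1}(4L\sqrt\rho)^j\le\varepsilon/3 .$$

Markov's inequality gives $U\le\varepsilon$ w.h.p. Set $f=0$ on all exceptional events.

(ii) The mass of $Q_h$ on $|x|>R$ is negligible. By (i), $Q_h\approx\ell_hQ_0$, where

$$\ell_h=\mathbf 1_{|x|\le R}\,\frac{1+f(x-h)}{1+f(x)}\,e^{hx-h^2/2}.$$

On $|x|\le R$, we have $\ell_h=1+O(|h|R)$ and $\partial_h\ell_h=\ell_h\,(x-h+O(\varepsilon))=x+O(\varepsilon)$. Integrate in $h$. □

The vector $N$ exists only in the analysis. The next proof shows that the signs do not notice it.

**Lemma 5.** *Let $(\xi,o)\in\mathbb R^d\times\mathbb R^m$ be finitely supported, with $m\le n^2$ and $\|o\|_\infty\le nR$. Suppose that $\xi$ is $(v,t)$-spread with $t\ge CL(m+L)$. Let $G$ be an independent standard Gaussian matrix. Fix $\bar\xi\in\mathbb R^d$ and $u\in\mathbb R^m$ with $\|u\|/v\le\varepsilon/L$. Then the pair of laws of*

$$\big(G,\ \mathrm{sign}(G(\xi+\bar\xi)+o)\big)\quad\text{and}\quad\big(G,\ \mathrm{sign}(G(\xi+\bar\xi)+o+u)\big)$$

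*is $\preceq\mathcal G_{(1+\eta/4)\|u\|/v}$.*

*Proof.* Let $V^2$ be the least multiple of $\gamma^2$ that is at least $\|\xi\|^2+\gamma^2$. Round $o$ to $\hat o\in\gamma\mathbb Z^m$, and define $z$ as in Lemma 4. Replacing $G\xi+o$ by $Vz+\hat o$ changes coordinate $j$ by at most $\gamma(1+2|N_j|)$.

Two values of $\xi$ within distance 1 of $-\bar\xi$ have inner product at least $v^2-2>\rho v^2$. Therefore $\Pr(\|\xi+\bar\xi\|<1)\le e^{-t/2}$. Outside this event, given $(\xi,o,N)$, each argument of the sign is Gaussian with variance at least 1. The replacement thus changes a sign with probability at most $Cm\gamma$, under either hypothesis.

Reveal $(V,\hat o)$, which takes at most $e^{CmL}$ values. By (3), Lemma 4 applies conditionally. The two views are now the same function of $(G,z)$ and of $(G,z+u/V)$. Apply Lemma 4(ii) with $h=0$ and $h'=\|u\|/V$, followed by Lemma 2. □

### A.3. Proof of Theorem 1

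**Flattening the spectrum.** Cap the eigenvalues of $\Sigma$ at $\tau_s/s$. Their sum remains at least $\tau_s$, because either at least $s$ of them are capped or none beyond the first $s$ is. After scaling down, we obtain a symmetric contraction $W_0$ with

$$\mathrm{tr}(W_0\Sigma W_0)=\tau_s,\qquad\|W_0\Sigma W_0\|\le\tau_s/s.\tag{4}$$

**Splitting the matrix.** Let $\Pi$ project onto $g_0^\perp$. Put $W=W_0\Pi$ and $\bar W=(I-W^\top W)^{1/2}$. We may generate $A$ from independent standard Gaussian matrices as

$$A=A_1W+A_2\bar W.\tag{5}$$

Every $y\in\ker\Pi$ satisfies $Ay=A_2y$.

**Conditioning.** Apply Lemma 3 to $\xi_0=W_0(S-\mathbb ES)$ and condition on its event. Reveal a rounding $y_0$ of $(I-\Pi)S$ to within distance 1, which takes at most $e^{CL}$ values. Then

$$WS=\xi+\bar\xi,\qquad\bar\xi=W_0(\mathbb ES-y_0),\qquad\|\xi-\xi_0\|\le1 .$$

Since $\rho^2s\ge cKkL$, (3) shows that $\xi$ is $((1-2\varepsilon)\sqrt{\tau_s},\ CkL)$-spread.

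Reveal $A_2$, which is independent of the batch. W.h.p., $\|A_2\bar Wg_i\|_\infty\le R$ for all $i$, and $u=A_2g_0$ satisfies $\|u\|\le\sqrt k+R\le(1+\eta/4)\sqrt k$. The choice of $s$ gives $\|u\|/v\le\varepsilon/L$. Lemma 5, with $G=A_1$ and $o=A_2\bar WS$, completes the proof. □

### A.4. Proof of Theorem 2

Let $\Pi$ project onto $g_0^\perp$, and write $A=A_1\Pi+ug_0^\top$ with an independent $u\sim\mathcal N(0,I_k)$. Put $\xi=\Pi(S-\mathbb ES)$ and $\bar\xi=\Pi\,\mathbb ES$.

Both $\|\mathbb ES\|^2$ and $\lambda_1$ are at most $\Delta^2/s$. Hence $\mathbb E\|\xi\|^2\ge(1-2/s)\Delta^2$, and Lemma 3 applies with $s/2$. Condition on its event, on $V$ as in Lemma 5, and on the rounding $\beta$ of $\langle g_0,S\rangle$ to $\gamma\mathbb Z$. None of these depends on $(A_1,u)$. By (3) and Bernstein's inequality, w.h.p. Lemma 4 applies and

$$V=(1+O(\varepsilon))\Delta,\qquad|\beta|+1\le CL\Delta/\sqrt s,\qquad\|u\|\le2\sqrt k,\qquad\|A_1\bar\xi\|_\infty\le\varepsilon V .$$

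As in Lemma 5, the message may be replaced by $\mathrm{sign}(Vz+A_1\bar\xi+(\beta+i)u)$, with $i=0$ for $P$ and $i=1$ for $P_1$. Let $\hat P_i$ be the resulting law of $(u,A_1,Y)$. Let $P^\circ$ be the law obtained with $Y=\mathrm{sign}(Vz+A_1\bar\xi)$. Lemma 4(ii), in the direction of $u$, gives

$$\hat P_0\approx(1+O(\varepsilon))P^\circ,\qquad\hat P_1-\hat P_0\approx\frac{\langle u,\mathbb E^\circ[z\mid A_1,Y]\rangle+O(\varepsilon\sqrt k)}{V}\,P^\circ .$$

Next, apply Lemma 4(i) to the $j$-th basis vector. Under the approximating density, the mean of $z_j$ given $(\Xi,Y_j)$ is $\sqrt{2/\pi}\,Y_j+O(\varepsilon)$. Since $(A_1,Y)$ is a function of $(\Xi,Y_j)$,

$$\mathbb E^\circ[z_j\mid A_1,Y]=\sqrt{2/\pi}\,Y_j+O(\varepsilon),$$

up to a term of negligible $L^1$ norm.

Under $P^\circ$, the vector $u$ is independent of $(A_1,Y)$. Its inner product with the vector of $O(\varepsilon)$ terms is therefore $O(\varepsilon\sqrt{kL})$ w.h.p., and $X=\langle u,Y\rangle/\sqrt k$ is exactly standard normal. Thus

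$$\hat P_1-\hat P_0\approx\mu\big(X+O(\varepsilon\sqrt L)\big)P^\circ .$$

The variable $X=\langle Ag_0,Y\rangle/\sqrt k$ is a function of the actual view $(A,Y)$. These relations therefore persist after passing to that view and averaging over the conditioning. Lemma 2, with $\alpha=\varepsilon\sqrt L$, gives both privacy bounds.

Finally, given $S\ne0$, the vector $\sqrt{\pi/2}\,A^\top Y/k$ has mean $S/\|S\|$ and total variance $(\pi d/2-1)/k$. Given $S=0$, it has mean zero and total variance $\pi d/(2k)$. Hence

$$\mathbb E\|\hat S-S\|^2=\frac{\pi d\Delta^2}{2k}+O(\Delta^2)=\big(1+O(k/d)\big)\frac d{\mu^2}.$$

The hypothesis forces $d\ge s$, which completes the proof. □

### A.5. Proof of Theorem 3(a)

Take $\eta=1$ and $F=\lceil CL^9\rceil$.

**Choosing a scale.** Let $J$ attain the minimum in $\Gamma$, and put $r_j=F^j\lfloor d_\mu/(5F^J)\rfloor$ for $0\le j\le J$. Since $d_\mu\ge\Gamma$, we have $r_0\ge CL$. The inequality $d_\mu\le r+\mu^2\tau_r$ gives $\mu^2\tau_{r_j}\ge4r_j$.

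In particular, $1\le\tau_{r_J}\le\tau_{r_0}\le b$. Some consecutive pair $r=r_j$, $s=r_{j+1}$ therefore has $\tau_r/\tau_s\le b^{1/J}$. If the nonzero eigenvalues are equal, $J=1$ already gives $\tau_r/\tau_s\le5/4$.

Set $p=4s/(\mu^2\tau_s)\le1$. The assumption on $k$ gives, for any prescribed constant $C$ once $K$ is large,

$$\frac{CkL\sqrt{p\tau_r}}{\vartheta\Delta}\le\frac{2CL}{\Gamma}\sqrt{d_\mu Fr\,\tau_r/\tau_s}\le r,\tag{6}$$

where we used $d_\mu\le10F^Jr$.

**Revealing part of the batch.** Write $B_i=\max\{B_i',B_i''\}$ with independent Bernoulli variables, where the rate $q'\le q$ of $B_i'$ satisfies $q'(1-q')=pq(1-q)$. Reveal $B''$. Then $S=S_0+H$, where $S_0$ is known and

$$H=\sum_{i:B_i''=0}(B_i'-q')g_i,\qquad\mathrm{Cov}(H)\le p\Sigma .$$

Take $W_0$ from (4), and let $\xi_0=W_0H$. Each index remains with probability at least $1/2$. A Chernoff bound shows that w.h.p. $v^2=\mathbb E[\|\xi_0\|^2\mid B'']$ lies between $p\tau_s/4=s/\mu^2$ and $p\tau_s$. Lemma 3 applies with $s/4$, and we condition on its event.

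Reveal the projection of $H$ onto the top $r$ eigenvectors of $\Sigma$, rounded to within distance 1. Let $\bar S$ be $S_0$ plus this rounding. By (1), w.h.p.

$$\|S-\bar S\|+1\le w:=C\sqrt{Lp\tau_r}.$$

Let $\Pi$ project onto $\{g_0,\bar S\}^\perp$, and also reveal a rounding of $(I-\Pi)S$ to within distance 1. The two roundings take at most $e^{CrL}$ values. Set $W=W_0\Pi$. As in A.3, $WS=\xi+\bar\xi$, where $\bar\xi$ is known and $\xi$ is $((1-2\varepsilon)v,\ CrL)$-spread. Here we used (3) and the choice of $F$.

**Discarding most rows.** Generate $A$ by (5) and reveal $A_2$. Call a row $a_j$ *active* if $|\langle a_j,\bar S\rangle|\le Rw$. Since $\bar S\in\ker\Pi$, the active set does not depend on $A_1$.

W.h.p., every inactive row has $Y_j=\mathrm{sign}\langle a_j,\bar S\rangle$ under both hypotheses. These signs can be computed from what has been revealed.

If $w>\vartheta\Delta/2$, then (6) gives $k\le r$. Otherwise, $\|\bar S\|\ge\vartheta\Delta/2$ except with probability $\delta/4$ plus a negligible term. Each row is then active independently with probability at most $2Rw/(\vartheta\Delta)$. By (6) and a Chernoff bound, at most $r$ rows are active w.h.p.

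Apply Lemma 5 to the active rows of $A_1$, with $o$ and $u$ the corresponding entries of $A_2\bar WS$ and $A_2g_0$. W.h.p., $\|u\|\le R\sqrt r$, so

$$\frac{\|u\|}{(1-2\varepsilon)v}\le4\mu\sqrt{L/F}\le\min\{\varepsilon/L,\ \mu/2\}.$$

This proves $(P,P_1)\preceq_\delta\mathcal G_\mu$.

For the claim about $\vartheta$, expand $\|S\|^2$ around $\mathbb ES$. Inequality (1) and Bernstein's inequality give, w.h.p.,

$$\|S\|^2\ge\Delta^2-C\Delta\big(\sqrt{L\lambda_1}+\sqrt{L\Delta}+L\big).$$

This is at least $\Delta^2/4$ when $\Delta^2\ge KL(\lambda_1+L)$. □

### A.6. Proof of Theorem 3(b)

Let $v=\sqrt{d_\mu}/\mu$. Then $1\le v\le\Delta$ and $k^*=d_\mu\Delta/v$. Let $\mathcal U$ be spanned by $\mathbb ES$ and the top $\lceil d_\mu\rceil$ eigenvectors of $\Sigma$. It is orthogonal to $g_0$ and has dimension at most $3d_\mu$. All remaining eigenvalues are at most $\mu^{-2}$, so $\mathbb E\,\mathrm{dist}(S,\mathcal U)^2\le v^2$.

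**The test.** Use the first $k_1=\lceil k^*\log n\rceil$ rows to find a unit vector $\hat w\in\mathcal U$ whose signs disagree with the fewest $Y_j$. Among the other rows, select those with $|\langle a_j,\hat w\rangle|\le v/\Delta$. Drop one if necessary to make their number $m$ odd. Return the majority of the variables $\mathrm{sign}(u_j)Y_j$, where $u_j=\langle a_j,g_0\rangle$. If no row is selected, toss a coin.

Under $P$, these variables are independent fair signs, so the test returns $+1$ with probability $1/2$.

**Accuracy of $\hat w$ under $P_1$.** For a class of VC dimension $h$ and $k_1$ independent samples, with probability 0.99 every classifier has error at most twice its empirical error plus $Ch\log(k_1+1)/k_1$ (Boucheron et al., 2005, Theorem 5.1).

Here the error of a vector is its angle to $x=S+g_0$, divided by $\pi$. The best vector in $\mathcal U$ has error at most $\mathrm{dist}(x,\mathcal U)/\|x\|$. Apply Markov's inequality to its empirical error, to $\|S\|^2$, and to $\mathrm{dist}(S,\mathcal U)^2$. With probability at least 0.96, we have $\|S\|\le10\Delta$ and

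$$\mathrm{dist}(S,\mathbb R\hat w)\le\mathrm{dist}(x,\mathbb R\hat w)\le C\big(v+\Delta d_\mu\log n/k_1\big)\le Cv .$$

Each remaining row is selected with probability at least $0.48v/\Delta$. So $m\ge Kd_\mu/5$ with probability at least 0.99.

**Advantage.** Condition on the batch, the first rows, and the selected set. For a selected row, $Z=\langle a_j,S\rangle$ is symmetric, unimodal, and independent of $u_j$. The votes are independent, with common mean

$$\beta=\Pr(|Z|<|u_j|)\ge0 .$$

On the events above, $\mathbb EZ^2\le\|S\|^2v^2/\Delta^2+\mathrm{dist}(S,\mathbb R\hat w)^2\le Cv^2$. Unimodality then gives $\beta\ge c/v$. Hence $\beta\sqrt m\ge4\mu$ for large $K$.

The advantage of the majority over $1/2$ is increasing and concave in $\beta\in[0,1]$, since its derivative is proportional to $(1-\beta^2)^{(m-1)/2}$. It vanishes at zero. By Hoeffding's inequality, it is at least $1/2-e^{-8}$ at $\min\{1,4/\sqrt m\}$. Therefore

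$$\mathrm{TV}(P,P_1)\ge0.95\,(1/2-e^{-8})\,\mu\ge0.45\mu. \qquad\square$$

## References

Abadi, M., et al. Deep learning with differential privacy. *CCS*, 2016.

Bartlett, P., Long, P., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 2020.

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

Blanc, G. Subsampling suffices for adaptive data analysis. *STOC*, 2023.

Blocki, J., Blum, A., Datta, A., and Sheffet, O. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

Boufounos, P. and Baraniuk, R. 1-bit compressive sensing. *CISS*, 2008.

Chen, X., Chen, T., Sun, H., Wu, Z. S., and Hong, M. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.

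Diaconis, P. and Freedman, D. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.

Dong, J., Roth, A., and Su, W. Gaussian differential privacy. *JRSS B*, 2022.

Hu, Y., Düngler, J., Schölkopf, B., and Sanyal, A. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

Hyland, S. and Tople, S. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919, 2019.

Impagliazzo, R. and Naor, M. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 1996.

Jang, J., Hwang, S., and Yang, H. J. Rethinking DP-SGD in discrete domain: Exploring logistic distribution in the realm of signSGD. *ICML*, 2024.

Jin, R. and Dai, H. Noisy SIGNSGD is more differentially private than you (might) think. *ICML*, 2025.

Klein, T. and Rio, E. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 2005.

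Kunisky, D., Wein, A., and Bandeira, A. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.

Li, T., Liu, Z., Sekar, V., and Smith, V. Privacy for free: Communication-efficient learning with differential privacy using sketches. arXiv:1911.00972, 2019.

Liu, A., Wang, Y.-X., and Xia, L. Smoothed differential privacy. arXiv:2107.01559, 2021.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Reeves, G. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.

Torgersen, E. Comparison of experiments when the parameter space is finite. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1970.

Zhang, J., Psounis, K., and Avestimehr, S. Differentially private federated learning without noise addition: When is it possible? arXiv:2405.04551, 2024.

Zhu, Y., Dong, J., and Wang, Y.-X. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.
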